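# Numerical Rank and the Support Size of Mixture Estimators for Count Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a sample with $K$ distinct values, some maximum likelihood estimator of a mixing distribution has at most $K$ support points. We show that for i.i.d. discrete data $K$ can be replaced, with high probability, by essentially the numerical rank of the family of atomic densities. The family must be algebraic (finite, or piecewise rational in the parameter), but the model need not be correct. The saving applies to values whose expected counts exceed a power of the complexity of the family; rarer observed values are still counted individually. Examples show that neither restriction can simply be dropped. For finite sample spaces and polynomially large samples, a converse shows that the rank at accuracy near $n^{-1/2}$ is the correct worst-case quantity, up to the factor $p+1$ for a $p$-dimensional parameter. For Poisson mixtures a separate argument, valid for every sampling distribution and sample size, gives $O(\sqrt{t\log n})$ support points with high probability, where $t\ge1$ bounds the observed counts.

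*Key words and phrases.* Mixture, maximum likelihood, support size, numerical rank, semialgebraic set.

## 1. Introduction

The classical bound on the support size of a mixture estimator is the dimension of the space that contains the likelihood set. That set is often very thin in most directions, and one expects only the other directions to matter. But a thin convex set can have tiny faces of high dimension, and an exact maximizer may lie on one of them. This paper gives conditions under which the randomness in the multiplicities of the observations makes this unlikely.

Let $\mathcal X$ be a countable sample space and $\Omega$ a compact metric space. Let the atomic densities $f_\theta(x)\ge0$ be continuous in $\theta\in\Omega$, with $M(x)=\max_\theta f_\theta(x)>0$. For a probability measure $Q$ on $\Omega$ put $f_Q=\int f_\theta\,dQ(\theta)$. The observations $X_1,\dots,X_n$ are independent with common distribution $P$, which need not be a mixture. A *maximizer* is a measure $\hat Q$ that maximizes $\prod_i f_Q(X_i)$.

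Simar (1976) showed for Poisson densities that the maximizer is unique, with support size at most the number $K$ of distinct observations and at most about half the largest count. Laird (1978) studied discreteness for general densities. Lindsay (1983, Theorem 3.1) proved that compactness alone gives a maximizer with at most $K$ points. Much smaller bounds are now known for some continuous data. Polyanskiy and Wu (2020) obtained $O(\log n)$ points for univariate normal mixtures with subgaussian mixing distribution, and for certain other exponential families; their Poisson bound is the largest count. Han, Shen and Wu (2026) obtained $O((\log n/\log\log n)^d)$ points for correctly specified normal mixtures on a cube in $\mathbb R^d$, and asked about other multivariate exponential families.

The closest general result is Theorem 2 of Jiang (2026), to whom the idea of bounding support size by an effective dimension for a general kernel is due. It concerns a modified estimator, in which the terms of the log likelihood receive independent gamma weights. The continuity of the weights is essential, as Example 2 below shows. Here the likelihood is the ordinary one, whose weights are integers.

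The main bound is stated in Section 3 and proved in Sections 4 and 5. Section 6 contains the converse and Section 7 two applications. Section 8 treats the Poisson family.

## 2. Numerical rank and the likelihood

Write $g_\theta=f_\theta/M$ and $g_Q=f_Q/M$, and let $N_x$ be the number of observations equal to $x$. By Theorems 3.1 and 4.1 of Lindsay (1983), all maximizers have the same fitted values at the observed points. Moreover, if $w_x=N_x/\{n\,g_{\hat Q}(x)\}$ at those points and $w_x=0$ elsewhere, then

$$\langle w,g_\theta\rangle\le1\qquad\text{for all }\theta\in\Omega, \tag{2.1}$$

with equality on the support of every maximizer. Since $\max_\theta g_\theta(x)=1$, it follows that

$$0\le w_x\le1 . \tag{2.2}$$

Call $\theta$ a *contact point* if equality holds in (2.1). The *contact rank* $\hat m$ is the rank of the vectors $g_\theta$, restricted to the observed points, as $\theta$ ranges over the contact points. Clearly $\hat m\le K$. These vectors lie in a hyperplane that misses the origin, so Carathéodory's theorem gives **a maximizer with at most $\hat m$ support points**. We shall bound $\hat m$.

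For a finite set $F\subset\mathcal X$ and $0\le\eta<1$, the *numerical rank* $r_F(\eta)$ is the least dimension of a linear subspace of $\mathbb R^F$ that comes within $\eta$ of every $g_\theta|_F$ in the maximum norm. By convexity such a subspace also comes within $\eta$ of every $g_Q|_F$. When $F=\mathcal X$ we write $r(\eta)$.

Let $p\ge0$ and $\Delta\ge2$ be integers. A *patch* is a map $u\mapsto\theta(u)$ from an open set $U\subset\mathbb R^p$ into $\Omega$ such that

$$g_{\theta(u)}(x)=a(u,x)/b(u),\qquad u\in U,\ x\in\mathcal X,$$

where $a(\cdot,x)$ and $b$ are polynomials of degree at most $\Delta$ and $b>0$ on $U$. The family is *algebraic of type $(p,\Delta)$* if the images of at most $\Delta$ patches cover $\Omega$. A patch need not be injective, so the faces of a cube can serve as patches. Any family at all, restricted to a grid of $\Delta$ parameter values, is of type $(0,\Delta)$.

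Two examples show why small numerical rank is not enough by itself.

**Example 1** (rare values). Let $\mathcal X=\{0,\dots,k\}$, $\Omega=\{1,\dots,k\}$ and $f_\theta(x)\propto1+\delta\,1\{x=\theta\}$. Then $r(\eta)=1$ whenever $0<\delta\le\eta$. Let $n\ge k$, and let $P$ spread mass $k^{1/3}/n$ evenly over $\{1,\dots,k\}$ and put the rest at $0$. For large $k$ there are, with high probability, about $k^{1/3}$ nonzero observations, all different. The unique maximizer is then uniform on them. It has $K-1$ support points, however large $n$ is.

**Example 2** (unbounded complexity). Let $\mathcal X$ have $k\ge3$ points and fix $n$. In the probability simplex take a ball about the uniform distribution, small enough to exclude every other empirical distribution of size $n$. For each nonuniform vector of positive counts, the likelihood has a unique maximum on the ball, at a boundary point $v$ where its gradient is an outward normal.

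There are finitely many such $v$. In the tangent plane at each, place a $(k-2)$-simplex with barycenter $v$, so small that it lies strictly inside the tangent half-spaces at all the others. Take the vertices of these simplices as the atomic densities. The fit is still $v$, and the unique maximizer has $k-1=K-1$ points. Yet for any given $\eta>0$ we have $r(\eta)=1$ if the ball and the simplices are small enough. Here $\Omega$ is finite, but its size grows with $n$.

## 3. Support size

The following theorem allows for both obstacles.

**Theorem 3.1.** *For $p\ge0$ and $0<\varepsilon\le1$ there is a constant $C=C(p,\varepsilon)$ with the following property. Let the family be algebraic of type $(p,\Delta)$. Let $F\subset\mathcal X$ have at most $\Delta$ points, each with $nP\{x\}\ge\lambda$, and let $K_0$ be the number of distinct observations outside $F$. If $0\le\eta<1$ and*

$$L=\frac{\sqrt\lambda}{2n\eta+1}\ \ge\ \Delta^{C},$$

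*then for every integer $j\ge0$,*

$$\Pr\big[\hat m>(1+\varepsilon)\{r_F(\eta)+K_0\}+j\big]\le6\sqrt n\,L^{-j/2}. \tag{3.1}$$

Thus the frequent values enter only through their numerical rank. Identifiability is not assumed. The statement is simplest when all values are frequent.

**Corollary 3.2.** *For $p\ge0$ and $0<\varepsilon\le1/4$ there is $C=C(p,\varepsilon)$ with the following property. Suppose that the family is algebraic of type $(p,\Delta)$, that $|\mathcal X|\le\Delta$ and $n\ge\Delta^C$, and that $P\{x\}\ge n^{-\varepsilon}$ for all $x$. Then, with probability at least $1-1/n$,*

$$\hat m\le(1+\varepsilon)\,r(n^{-1/2-\varepsilon})+C. \tag{3.2}$$

**Proof.** Take $F=\mathcal X$, $\lambda=n^{1-\varepsilon}$, $\eta=n^{-1/2-\varepsilon}$ and $j=\lceil12/\varepsilon\rceil$. For large $C$ we have $L\ge n^{\varepsilon/2}/3\ge n^{\varepsilon/3}$. Theorem 3.1 then applies, and the right side of (3.1) is at most $6n^{-3/2}\le1/n$. □

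The exponents $C$ produced by the proof are large, and no attempt is made to reduce them.

The idea of the proof is as follows. The normals $w$ with $m$ independent contact points form a set of codimension $m$. The counts satisfy $N_x=nw_xg_{\hat Q}(x)$, and the last factor has essentially $r$ degrees of freedom. So the count vector lies near a fixed set of codimension $m-r$, which is unlikely for a random lattice point.

## 4. Contact hyperplanes; lattice points

We use standard facts about semialgebraic sets (van den Dries, 1998). Their images under semialgebraic maps are semialgebraic and have no larger dimension. A projection has a semialgebraic section. The domain of a semialgebraic map splits into finitely many $C^1$ cells on which the map is $C^1$.

The first lemma is an algebraic form of a familiar fact about singular points of convex functions (Anderson and Klee, 1952).

**Lemma 4.1.** *For $i=1,\dots,m$, let $a_i:\mathbb R^p\to\mathbb R^l$ and $b_i:\mathbb R^p\to\mathbb R$ be polynomial. Let $\Sigma$ be the set of $w\in\mathbb R^l$ for which there are $u_1,\dots,u_m$ such that $a_1(u_1),\dots,a_m(u_m)$ are linearly independent and*

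$$\langle w,a_i(u_i)\rangle=b_i(u_i),\qquad \nabla_u\{\langle w,a_i(u)\rangle-b_i(u)\}\big|_{u=u_i}=0\qquad(1\le i\le m). \tag{4.1}$$

*Then $\Sigma$ is semialgebraic and $\dim\Sigma\le l-m$.*

**Proof.** The set is a projection of a semialgebraic set. Choose the $u_i$ as semialgebraic functions of $w$, and consider a cell on which they are $C^1$. Differentiate the first equation of (4.1) along a tangent vector $\dot w$ of the cell. By the second equation the terms in $\dot u_i$ vanish, leaving $\langle\dot w,a_i(u_i)\rangle=0$. So the tangent space is orthogonal to $m$ independent vectors. □

Next we count lattice points near the projection of an algebraic set. Counting cubes by slicing goes back to Vitushkin (see Yomdin and Comte, 2004). Related bounds for continuous distributions are given by Lotz (2015) and Basu and Lerario (2023). We need a version with no factor exponential in the ambient dimension $k$.

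**Lemma 4.2.** *Let $A\subset\mathbb R^k\times\mathbb R^q$ be the common zero set of finitely many polynomials of degree at most $\delta$. Suppose that its projection $Z$ to $\mathbb R^k$ has dimension at most $k-s$, where $1\le s\le k$. Let $Y_1,\dots,Y_k$ be independent integer random variables with unimodal mass functions bounded by $\kappa$. Put $B=2\delta+2k+4$. Then for every positive integer $h$,*

$$\Pr[\operatorname{dist}_\infty(Y,Z)<h/2]\le2B^q(kBh\kappa)^s .$$

**Proof.** Let $\beta$ denote the sum of the Betti numbers of a compact semialgebraic set. It is at least one if the set is nonempty. Milnor (1964, Theorem 3) proved that $\beta\le\frac12(2+D)(1+D)^{l-1}$ for a subset of $\mathbb R^l$ defined by weak polynomial inequalities whose degrees add up to $D$.

The Mayer–Vietoris sequence gives $\beta(W_1)+\beta(W_2)\le\beta(W_1\cup W_2)+\beta(W_1\cap W_2)$. Cut a compact semialgebraic set $W$ at levels $c_0<\dots<c_\ell$ of a coordinate $y_i$, and let $W_1$ and $W_2$ be the unions of the odd and of the even slabs. This yields

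$$\sum_{\nu=1}^{\ell}\beta(W\cap\{c_{\nu-1}\le y_i\le c_\nu\})\le\beta(W\cap\{c_0\le y_i\le c_\ell\})+\sum_{\nu=1}^{\ell-1}\beta(W\cap\{y_i=c_\nu\}). \tag{4.2}$$

Suppose first that $h=1$ and that $Y_i$ is uniform on an interval of $\ell_i$ integers. For $R>2$ let $A_R=\{(y,u)\in A:|u|\le R\}$, with projection $Z_R$. The projection of $Z$ to any set of more than $k-s$ coordinates is Lebesgue null. We can therefore choose $\tau$, with $\|\tau\|_\infty<1/R$, such that no $y\in Z$ has $y_i\in\tau_i+\frac12+\mathbb Z$ for more than $k-s$ indices $i$.

If $\operatorname{dist}_\infty(Y,Z_R)<\frac12-\frac1R$, the cube $Y+\tau+[-\frac12,\frac12]^k$ meets $Z_R$. The possible cubes tile a box. Apply (4.2), in each coordinate in turn, to the part of $A_R$ over this box. The number of cubes meeting $Z_R$ is then at most a sum of Betti sums of slices. In each slice, the coordinates in some set $I$ range over the sides of the box, and every other $y_i$ is fixed at one of $\ell_i-1$ cuts.

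Slices with $|I|<s$ are empty by the choice of $\tau$. Every other slice is defined in $\mathbb R^{|I|+q}$ by one sum of squares, one quadratic inequality and $2|I|$ linear inequalities. Its Betti sum is therefore at most $B^{|I|+q}$. Dividing by $\prod\ell_i$ and letting $R\to\infty$ gives

$$\Pr[\operatorname{dist}_\infty(Y,Z)<\tfrac12]\le\sum_{|I|\ge s}B^{|I|+q}\prod_{i\in I}\kappa_i,\qquad \kappa_i=\max_y\Pr[Y_i=y]. \tag{4.3}$$

A unimodal mass function is a mixture of uniform distributions on its level sets. These are intervals containing the mode, so the mean of $1/\ell_i$ under the mixture is $\kappa_i$. Hence (4.3) holds for all independent unimodal $Y_i$.

For general $h$, condition on the vector $Y^0$ of residues of $Y$ modulo $h$. The coordinates of $(Y-Y^0)/h$ are independent and unimodal, and the largest conditional probability of each has mean at most $h\kappa$. Apply (4.3) to $(Z-Y^0)/h$ and average. The result is at most $B^q\sum_{\nu\ge s}(kBh\kappa)^\nu/\nu!$. This proves the lemma when $kBh\kappa\le1$, and otherwise the stated bound is trivial. □

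## 5. Proof of the upper bound

We now prove Theorem 3.1. Write $k=|F|$ and $r=r_F(\eta)$, and let $E\subset\mathbb R^F$ be a subspace attaining the numerical rank. Since $\eta<1$, no coordinate vanishes identically on $E$.

Let the $N_x$ be independent Poisson variables with means $nP\{x\}$. Given $\sum N_x=n$, an event of probability at least $1/(e\sqrt n)$, they are distributed as the sample counts. It suffices to bound by $2L^{-j/2}$ the probability that $\sum N_x=n$ and the event in (3.1) occurs.

Condition on the counts outside $F$. This fixes the set $F_0$ of observed points outside $F$, of size $K_0$. Put

$$s=\lfloor\varepsilon(r+K_0)\rfloor+j+1,\qquad m=r+K_0+s,\qquad h=\lfloor2n\eta\rfloor+1 .$$

The event in (3.1) implies $\hat m\ge m$. Since $\hat m\le k+K_0$, we may assume that $s\le k\le\Delta$. Note also that $m\le2s/\varepsilon$.

*The algebraic sets.* Choose $m$ patches, with repetition allowed; there are at most $\Delta^m$ choices. Let $a_i,b_i$ be their polynomials, with $a_i$ restricted to $F\cup F_0$. Let $A$ consist of all tuples

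$$y\in\mathbb R^F,\quad \gamma\in E,\quad (w_x)_{x\in F_0},\quad u_1,\dots,u_m\in\mathbb R^p,\quad z\in\mathbb R$$

such that

$$z\,\Big(\prod_{x\in F}\gamma_x\Big)\det\big[\langle a_i(u_i),a_{i'}(u_{i'})\rangle\big]_{i,i'\le m}=1$$

and such that (4.1) holds with $w_x=y_x/(n\gamma_x)$ for $x\in F$.

After (4.1) is multiplied by $\prod\gamma_x$, these are polynomial equations of degree at most $\delta=2m\Delta+\Delta+1$. As $m\le2\Delta/\varepsilon$, the constant $B$ of Lemma 4.2 is at most $\Delta^{C_1}$, with $C_1$ depending only on $\varepsilon$. The number of variables other than $y$ is

$$q=r+K_0+mp+1\le m(p+1).$$

The projection $Z$ of $A$ to $y$ lies in the image of $\Sigma\times E$ under the map $(w,\gamma)\mapsto(nw_x\gamma_x)_{x\in F}$. By Lemma 4.1,

$$\dim Z\le(k+K_0-m)+r=k-s .$$

*The counts lie near one of the sets $Z$.* Suppose that $\sum N_x=n$ and $\hat m\ge m$. Take $m$ contact points whose vectors are independent on the observed points, and hence on $F\cup F_0$. Write them as $\theta_i(u_i)$ in suitable patches. By (2.1), the function $\langle w,a_i(u)\rangle-b_i(u)$ is nonpositive on the open domain of its patch and vanishes at $u_i$. So (4.1) holds.

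Since $n\eta<h/2$, there is $\gamma\in E$ with $n\|g_{\hat Q}|_F-\gamma\|_\infty<h/2$. After a small perturbation within $E$, all its coordinates are nonzero. Then $y=(nw_x\gamma_x)_{x\in F}$ belongs to $Z$, and by (2.2),

$$|N_x-y_x|=nw_x\,|g_{\hat Q}(x)-\gamma_x|<h/2,\qquad x\in F.$$

*The probability.* The sets $Z$ do not depend on the counts in $F$. A Poisson mass function with mean at least $\lambda$ is unimodal and bounded by $\lambda^{-1/2}$, and $h\lambda^{-1/2}\le1/L$. By Lemma 4.2 the conditional probability is at most

$$2\Delta^mB^{m(p+1)}(\Delta B/L)^s\le2(\Delta^{C/2}/L)^s$$

for a suitable $C=C(p,\varepsilon)$, because $m\le2s/\varepsilon$. If $L\ge\Delta^C$, this is at most $2L^{-s/2}\le2L^{-j/2}$. □

## 6. A lower bound

An accurate estimator must have enough support points to approximate the truth. Polyanskiy and Wu (2020) and Han, Shen and Wu (2026) use this observation for normal mixtures. Lemma 4.2 makes it effective for a general algebraic family.

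**Theorem 6.1.** *For $p\ge0$ and $0<\varepsilon\le1/4$ there is $C=C(p,\varepsilon)$ with the following property. Let the $f_\theta$ be probability mass functions forming an algebraic family of type $(p,\Delta)$. Suppose that $|\mathcal X|\le\Delta$, that $M(x)\ge1/\Delta$ for all $x$, and that $n\ge\Delta^C$. Then there is a mixture $P=f_{Q_0}$, with $P\{x\}\ge n^{-\varepsilon}$ for all $x$, under which, with probability at least $1-1/n$, every maximizer has at least*

$$\frac{1-\varepsilon}{p+1}\,r(n^{-1/2+\varepsilon})-C \tag{6.1}$$

*support points.*

**Proof.** Put $\eta=n^{-1/2+\varepsilon}$ and $r=r(\eta)$. Choose $\theta_1,\dots,\theta_r$ to maximize the Euclidean volume of the parallelepiped spanned by the $g_{\theta_i}$. Every subspace of dimension less than $r$ is at distance more than $\eta$ from some $g_\theta$. Hence the volume is positive, and by maximality each $g_{\theta_i}$ is at Euclidean distance more than $\eta$ from the span of the others. The dual basis gives a linear map $T:\mathbb R^{\mathcal X}\to\mathbb R^r$ that sends $g_{\theta_i}$ to the $i$th unit vector and satisfies $\|Tv\|_\infty\le\|v\|_1/\eta$.

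Let $Q_*$ be the average, over $x\in\mathcal X$, of a point mass at a maximum of $\theta\mapsto f_\theta(x)$. Then $f_{Q_*}\ge\Delta^{-2}$. Let $H=\lfloor n^{\varepsilon/2}\rfloor$, and let $Y_1,\dots,Y_r$ be independent and uniform on $\{1,\dots,H\}$. With $\delta_\theta$ denoting a point mass, set

$$Q_Y=\mu^{-1}\Big(rHQ_*+\sum_iY_i\delta_{\theta_i}\Big),\qquad\mu=rH+\sum_iY_i\le2rH .$$

For large $C$ we have $f_{Q_Y}\ge\frac12\Delta^{-2}\ge n^{-\varepsilon}$. Also $\mu Tg_{Q_Y}=Y+y_0$, where $y_0=rHTg_{Q_*}$ is fixed.

Given $Y$, draw the sample from $f_{Q_Y}$, and let $P_n$ be its empirical distribution. The method of types gives $\Pr[\mathrm{KL}(P_n\|f_{Q_Y})>v]\le(n+1)^\Delta e^{-nv}$ (Cover and Thomas, 2006, Chapter 11). Every maximizer satisfies $\mathrm{KL}(P_n\|f_{\hat Q})\le\mathrm{KL}(P_n\|f_{Q_Y})$. Take $v=2\Delta\log(n+1)/n$ and apply Pinsker's inequality twice. With probability at least $1-n^{-2}$, every maximizer has $\|f_{\hat Q}-f_{Q_Y}\|_1\le2\sqrt{2v}$. For large $C$ it follows that

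$$\|\mu Tg_{\hat Q}-y_0-Y\|_\infty\le8\Delta^{5/2}n^{-\varepsilon/2}\sqrt{\log(n+1)}<\tfrac12 . \tag{6.2}$$

Let $j=\lceil12/\varepsilon\rceil$ and $m=\lfloor\{(1-\varepsilon)r-j\}/(p+1)\rfloor$. It suffices to show that every maximizer has more than $m$ points, so we may assume $m\ge1$. If $\hat Q$ has at most $m$ points, then for some choice of $m$ patches the vector $\mu Tg_{\hat Q}-y_0$ belongs to

$$Z=\Big\{\sum_{i=1}^mc_iTa_i(u_i)-y_0:\ c_i\in\mathbb R,\ u_i\in\mathbb R^p\Big\}.$$

Lemma 4.2 applies to this set with $k=r$, $q=m(p+1)$, $s=r-q\ge\varepsilon r+j$, $h=1$, $\kappa=1/H$ and $B\le\Delta^4$. So the probability that (6.2) holds for a maximizer with at most $m$ points is at most

$$2\Delta^m\Delta^{4q}(\Delta^5/H)^s\le2(\Delta^{10/\varepsilon}/H)^s\le2n^{-\varepsilon s/4}\le2n^{-3},$$

again for large $C$. The total failure probability, averaged over $Y$, is at most $n^{-2}+2n^{-3}\le1/n$. Some value of $Y$ therefore gives the required $Q_0$. □

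When $\Omega$ is finite, so that $p=0$, the bounds (3.2) and (6.1) differ only through $\varepsilon$ and the additive constants. For $p>0$ a gap of a factor $p+1$ remains.

## 7. Lattice exponential families; grids

Fix $d\ge1$ and $R>0$. For an arbitrary positive function $c$, consider

$$f_\theta(x)=\frac{c(x)\exp(\theta\cdot x/t)}{\Lambda(\theta)},\qquad x\in\{0,\dots,t\}^d,\quad\theta\in[-R,R]^d, \tag{7.1}$$

where $\Lambda$ is the normalizing sum. The choice $c(x)=\exp(-|x/t|^2/2)$ gives a normal location family restricted to a lattice in a cube. The classical bound here is $(t+1)^d$ once every cell has been observed.

**Corollary 7.1.** *There is $C=C(d,R)$ with the following property. If $n\ge(t+2)^C$ and $P\{x\}\ge n^{-1/4}$ for all $x$, then for the family (7.1), with probability at least $1-2/n$,*

$$\hat m\le C(\log n/\log\log n)^d .$$

*If the right side is at most $t$, the maximizer is unique on the same event.*

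**Proof.** In the coordinates $z_i=\exp(\theta_i/t)$ the densities are rational of degree at most $dt$, with a common denominator. Using the $3^d$ relatively open faces of the cube as patches, the family is of type $(d,(t+2)^d)$.

Since $M\ge f_0$ and $\Lambda(0)/\Lambda(\theta)\le e^{Rd}$, truncating the exponential series at degree $J$ changes $g_\theta$ by at most $e^{2Rd}(Rd)^{J+1}/(J+1)!$. The truncations lie in a fixed space of dimension at most $\binom{J+d}{d}$. Thus $r(1/n)=O((\log n/\log\log n)^d)$, and Corollary 3.2 gives the bound.

Outside a further event of probability at most $1/n$, every cell is observed. The vectors $(z^x)_x$ belonging to $t+1$ or fewer distinct points $z$ are linearly independent, since a product of at most $t$ affine functions separates any one point from the rest. If $\hat m\le t$, there are therefore exactly $\hat m$ contact points. Their vectors are independent, so their weights are determined by the fitted values. □

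As a second application, suppose that grouped data are fitted on a finite grid $\Omega\subset[-1,1]^d$. Assume that the numbers of cells and of grid points are at most a sufficiently small power of $n$, and that each cell has probability at least $n^{-1/4}$. Corollary 3.2 then applies with $p=0$, whatever the kernel. For instance, suppose that the functions $\theta\mapsto g_\theta(x)$ have uniformly bounded holomorphic extensions to a fixed complex neighborhood of the cube. Taylor expansion on finitely many subcubes gives $r(1/n)=O((\log n)^d)$, and the same order bounds $\hat m$ with probability at least $1-1/n$.

## 8. Poisson mixtures

Now let $f_\theta(x)=e^{-\theta}\theta^x/x!$ for $\theta\ge0$. This family is not algebraic, and samples from it often contain many rare values. Its special structure gives a bound with no restriction on $P$. The maximizer $\hat Q$ exists and is unique (Simar, 1976).

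**Theorem 8.1.** *There is an absolute constant $C$ with the following property. Let $P$ be any distribution on the nonnegative integers and let $n\ge2$. Let $K^*$ be the number of distinct values among $\lfloor\sqrt{X_i/\log n}\rfloor$, and let $t=\max(1,X_1,\dots,X_n)$. Then, with probability at least $1-1/n$, the support size of $\hat Q$ is at most*

$$C\min\{K^*\log n,\ \sqrt{t\log n}\}.$$

As in Polyanskiy and Wu (2020), zeros will be counted by Jensen's formula. The new step is a local lower bound, which comes from a randomized form of Turán's (1984) power sum inequality. The way the coins are exposed in its proof follows Odlyzko (1988).

**Lemma 8.2.** *Let $\psi_1,\dots,\psi_N\ge0$ and $|\zeta_1|=\dots=|\zeta_N|=1$. Let $\xi_i\in\{0,1\}$ be independent fair coins, and put $T_k=\sum_i\xi_i\psi_i\zeta_i^k$. For every integer $J\ge1$ and every $\delta>0$,*

$$\Pr\Big[\max_{J\le k<2J}|T_k|\le\delta\ \text{ and }\ T_0>(N+1)8^J\delta\Big]\le2^{-J}.$$

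**Proof.** Put $p_0=1$. Given $p_\nu$, let $i_\nu$ maximize $\psi_i|p_\nu(\zeta_i)|$, call the maximum $\omega_\nu$, and put $p_{\nu+1}(\zeta)=p_\nu(\zeta)(1-\zeta/\zeta_{i_\nu})$. The absolute values of the coefficients of $p_\nu$ sum to at most $2^\nu$. On the event in question, therefore,

$$\Big|\sum_i\xi_i\psi_i\zeta_i^Jp_\nu(\zeta_i)\Big|\le2^{J-1}\delta,\qquad0\le\nu<J. \tag{8.1}$$

Suppose that $\omega_\nu>2^J\delta$ for all $\nu<J$. Then $i_0,\dots,i_{J-1}$ are distinct, and the $\nu$th sum does not involve the coins $i_0,\dots,i_{\nu-1}$. Fix all coins except these $J$. Taking $\nu=J-1,\dots,0$ in turn, (8.1) permits at most one value of each $\xi_{i_\nu}$. The probability is thus at most $2^{-J}$.

Suppose instead that $\omega_\nu\le2^J\delta$ for some $\nu<J$. Let $q$ be the Taylor polynomial of $1/p_\nu$ at zero of degree $J-1$. Comparison with $(1-\zeta)^{-\nu}$ bounds its absolute coefficient sum by $\binom{J-1+\nu}{\nu}\le4^J$. The polynomial $1-qp_\nu$ contains only powers $J\le k<2J$, and its absolute coefficient sum is at most $8^J$. If $|T_k|\le\delta$ for those $k$, writing $1=qp_\nu+(1-qp_\nu)$ gives $T_0\le N8^J\delta+8^J\delta$. So the event is empty. □

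**Proof of Theorem 8.1.** We use the identity

$$f_\theta(x)f_\tau(x)=\exp\{-(\sqrt\theta-\sqrt\tau)^2\}\,f_{\sqrt{\theta\tau}}(x)^2 \tag{8.2}$$

and the bounds $f_\theta(x)\le\theta^{-1/2}$ and $\max_\theta f_\theta(x)=f_x(x)\ge1/(e\sqrt x)$, the last for $x\ge1$. The Poisson characteristic function satisfies $|\chi_\theta(\phi)|\le\exp(-\theta\phi^2/5)$ for $|\phi|\le\pi$.

Put $v_x=N_x/\{nf_{\hat Q}(x)\}$ at observed points and $v_x=0$ elsewhere, and let

$$V(\theta,\phi)=\sum_xv_xf_\theta(x)e^{i\phi x},\qquad \rho=24\sqrt{\log n}.$$

As in (2.1), $|V(\theta,\phi)|\le V(\theta,0)\le1$ for all $\theta\ge0$, and $V(\theta,0)=1$ on the support of $\hat Q$. In particular $v_x\le1/f_x(x)$. Together with (8.2) for $\tau=x$, this shows:

$$\text{if }V(\theta,0)\ge\tfrac12,\text{ some observed }x\text{ has }f_\theta(x)\ge\frac{f_x(x)}{2n}\text{ and }|\sqrt\theta-\sqrt x|\le\rho. \tag{8.3}$$

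*Step 1. A likely event.* For $\sigma\ge2\rho$ define $T_\sigma(\phi)=\sum_{l=1}^n\sigma f_{\sigma^2}(X_l)e^{i\phi X_l}$, and put $\delta=3ne^{-\rho^2/20}$. Call $\sigma$ *exceptional* if

$$T_\sigma(0)\ge\frac1{9n}\qquad\text{and}\qquad|T_\sigma(\phi)|\le\delta\ \text{ for all }\ 2\rho/\sigma\le\phi\le4\rho/\sigma .$$

Let $\sigma(x)=\rho(2+\lfloor\sqrt x/\rho\rfloor)$. We claim that, with probability at least $1-1/n$, no $\sigma(X_l)$ is exceptional.

Draw a pool of $2n$ independent points from $P$ and retain each by a fair coin. With probability at least $1/(2\sqrt n)$ exactly $n$ are retained, and given this they form a sample from $P$. Condition on the pool, which supplies at most $2n$ values $\sigma(x)$. For each such $\sigma$ apply Lemma 8.2 with $J=\lceil5\log_2n\rceil$, assigning to a pool point $x$ the values $\psi=\sigma f_{\sigma^2}(x)$ and $\zeta=\exp\{2i\rho x/(\sigma J)\}$. Since

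$$(2n+1)8^J\delta\le72\,n^{-11.8}<1/(9n),$$

the failure probability is at most $2\sqrt n\cdot2n\cdot2^{-J}\le1/n$.

*Step 2. A local lower bound.* We show that if $\sigma\ge2\rho$ is not exceptional, there are $\theta$ and $\phi$ with

$$|\sqrt\theta-\sigma|\le\rho,\qquad|\phi|\le5\rho/\sigma,\qquad|\chi_\theta(\phi)-V(\theta,\phi)|>e^{-\rho^2}. \tag{8.4}$$

Suppose there are none. Then $V(\sigma^2,0)\ge\frac12$. The observed point supplied by (8.3) has $1\le\sqrt x\le3\sigma/2$, so $T_\sigma(0)\ge1/(3en)\ge1/(9n)$.

Now let $2\rho/\sigma\le\phi\le4\rho/\sigma$. We have

$$T_\sigma(\phi)=n\int W_\theta\,d\hat Q(\theta),\qquad W_\theta=\sum_xv_xf_\theta(x)\,\sigma f_{\sigma^2}(x)e^{i\phi x}.$$

If $D=|\sqrt\theta-\sigma|>\rho$, then (8.2) gives

$$|W_\theta|\le\sigma e^{-D^2}\max_xf_{\sigma\sqrt\theta}(x)\le2De^{-D^2}\le e^{-\rho^2/20}.$$

For the middle inequality, the maximum is at most $\sqrt2/\sigma$ when $\sqrt\theta\ge\sigma/2$, and otherwise $\sigma<2D$.

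If $D\le\rho$, Fourier inversion gives

$$W_\theta=\frac{\sigma}{2\pi}\int_{-\pi}^{\pi}\chi_{\sigma^2}(\alpha)\,V(\theta,\phi-\alpha)\,d\alpha .$$

The weight $\sigma|\chi_{\sigma^2}|/(2\pi)$ has integral at most one, and its integral over $|\alpha|>\rho/\sigma$ is at most $e^{-\rho^2/5}$. For the remaining $\alpha$ we have $\rho/\sigma\le\phi-\alpha\le5\rho/\sigma<\pi$. Since $\theta\ge\sigma^2/4$ and (8.4) fails, $|V(\theta,\phi-\alpha)|\le e^{-\rho^2/20}+e^{-\rho^2}$ there.

In both cases $|W_\theta|\le3e^{-\rho^2/20}$. Thus $|T_\sigma(\phi)|\le\delta$, and $\sigma$ is exceptional, a contradiction.

*Step 3. Counting zeros.* Work on the event of Step 1. The entire function $\Psi(z)=e^z-\sum v_xz^x/x!$ vanishes on the support of $\hat Q$. It satisfies $|\Psi(z)|\le2e^{|z|}$ and $e^{-\theta}\Psi(\theta e^{i\phi})=\chi_\theta(\phi)-V(\theta,\phi)$.

For each distinct $\sigma=\sigma(X_l)$, take $\theta,\phi$ from (8.4) and put $z_\sigma=\sqrt\theta\,e^{i\phi/2}$, so that $|z_\sigma-\sigma|\le7\rho/2$. The entire function

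$$\Phi(z)=\Psi(z^2)\exp(-2\bar z_\sigma z+|z_\sigma|^2)$$

satisfies $|\Phi(z)|\le2\exp(|z-z_\sigma|^2)$ and $|\Phi(z_\sigma)|>e^{-\rho^2}$. By Jensen's formula on the disc of radius $14\rho$ about $z_\sigma$, it has at most $1+197\rho^2/\log2$ zeros within $7\rho$ of $z_\sigma$.

By (8.3), the square root of each support point is within $3\rho$ of some $\sigma(X_l)$, and so is one of the zeros just counted. There are at most $K^*$ distinct values $\sigma(X_l)$. This gives the bound $CK^*\log n$.

Finally, $K^*\le1+\sqrt{t/\log n}$, which gives the second bound when $t\ge\log n$. When $t<\log n$, the classical bound gives at most $t+1\le2\sqrt{t\log n}$ points. □
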